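# A Modified Cholesky Factorization Algorithm with Order-Optimal Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-scale optimization codes apply modified Cholesky factorizations in a fixed order, with only part of the matrix in view. The algorithm of Schnabel and Eskow looks one step ahead before modifying a pivot, and its *a priori* bound does not shrink when the matrix is barely indefinite. This paper determines how much further lookahead can help. Let $\lambda$ be the distance from the matrix to the positive semidefinite cone, and let $\omega$ be a known bound on its Gerschgorin radii or its spectral norm. For every sparsity pattern and elimination order, looking $\ell$ levels ahead in the graph of the matrix suffices to choose a diagonal perturbation that vanishes on positive definite matrices and has norm at most $\lambda+\pi^2\omega/(4\ell^2)$. No method with this lookahead that leaves positive definite matrices unchanged can reduce the additive term by more than a factor $2+o(1)$, even for tridiagonal matrices. For band matrices, a perturbation of norm at most $(1+\varepsilon)^2\lambda+(2+\varepsilon)\tau$, for any $\tau>0$ and $0<\varepsilon\le1$, is found in one pass. The cost is one Cholesky factorization plus a number of block steps bounded in terms of $\varepsilon$, $\omega/\tau$ and $\lambda/\tau$ alone. All results assume exact arithmetic.

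## 1 Introduction

A modified Cholesky factorization of a symmetric matrix $A\in R^{n\times n}$ is a factorization $LL^T$ of a positive definite matrix $A+E$. Let $\lambda_1(A)\le\dots\le\lambda_n(A)$ be the eigenvalues of $A$, and write
$$\lambda=\lambda(A)=\max\{0,-\lambda_1(A)\}.$$
Schnabel and Eskow [12, 13] list four goals: 1) no change to a safely positive definite matrix; 2) $\|E\|$ close to its least possible value $\lambda$; 3) reasonable conditioning of $A+E$; 4) little work beyond the ordinary factorization. In this paper $\|\cdot\|$ is the spectral norm, which equals the infinity norm when $E$ is diagonal.

The algorithm of [12] (SE90) was revised in [13] (SE99) because it could miss the second goal badly on barely indefinite matrices. The revision changes the lookahead test that ends the unmodified phase of the factorization, and it performed well in experiments that used diagonal pivoting. The authors also point to an advantage in frontal and multifrontal codes: their algorithm can run without pivoting and without first reading all of $A$. Its proven bound in that setting, however, is of the size of the entries of $A$, however small $\lambda$ may be.

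This paper asks how closely the second goal can be met under those conditions. We give an algorithm and a matching lower bound. Let $\omega$ be a known bound on the Gerschgorin radii of $A$, or on $\|A\|$, and define
$$c_r=\omega\Big(1-\cos\frac{\pi}{2r}\Big)\le\frac{\pi^2\omega}{8r^2},\qquad r\ge1. \tag{1.1}$$
Lookahead $\ell$ means, roughly, that each modification is fixed after seeing the part of $A$ within graph distance $\ell$ of the variables eliminated so far. Our results are the following.

1. For every sparsity pattern and elimination order, lookahead $\ell$ suffices for $\|E\|\le\lambda+2c_\ell$, with $E$ diagonal and $E=0$ on positive definite matrices. As $\lambda\to0$, the bound can be brought arbitrarily close to $c_\ell$.
2. If a method with lookahead $\ell$ has $E=0$ on positive definite matrices and guarantees $\|E\|\le\rho\lambda+e$ for any finite $\rho$, then $e\ge c_{\ell+1/2}$. This holds for tridiagonal matrices of order at least $\ell+2$, even if $E$ may be nondiagonal. For barely indefinite matrices, the two bounds thus differ by half a step of lookahead.
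3. For band matrices, $\|E\|\le(1+\varepsilon)^2\lambda+(2+\varepsilon)\tau$ is attained in one pass with lookahead $O(1+\sqrt{\omega/\tau})$, which is the best possible order. The extra work is bounded independently of $n$ when $\varepsilon$, $\omega/\tau$, $\lambda/\tau$ and the bandwidth are fixed. A guarantee $\lambda_1(A+E)>\tau$ can be added for the price of a second factorization in the same pass.
4. For band matrices, a variant with lookahead $2r-1$ attains $\|E\|\le\lambda+c_r$ and modifies only $O(r)$ diagonal blocks per negative eigenvalue of $A$. This order is also best possible.

Section 2 reviews earlier methods and defines lookahead. Section 3 gives an example that motivates the algorithm, and Section 4 states the algorithm. Sections 5 and 6 prove the upper and lower bounds on $\|E\|$. Section 7 treats the number of modified pivots, and Section 8 discusses the scope of the results.

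## 2 Brief Background on Modified Cholesky Factorizations

Partition the variables into $N$ consecutive groups, which may be single variables, and let $A_{ij}$ denote the resulting blocks. The sparsity pattern is a graph $G$ on the groups, known in advance, such that $A_{ij}=0$ whenever $i\ne j$ are not adjacent. A band matrix of semibandwidth $w$ is block tridiagonal with groups of size $w$, and then $G$ is a path.

Our modifications have the form $E=\mathrm{diag}(\delta_1I,\dots,\delta_NI)$. *Step $j$* of the factorization computes the blocks $L_{ji}$, $i<j$, and attempts the Cholesky factorization of the pivot block
$$S_j=A_{jj}+\delta_jI-\sum_{i<j}L_{ji}L_{ji}^T. \tag{2.1}$$
The step *breaks down* if $S_j$ is not positive definite. Steps $1,\dots,j$ all succeed exactly when the principal submatrix of $A+E$ on the first $j$ groups is positive definite.

Throughout, $\omega>0$ is any number with
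$$\omega\ge\min\Big\{R,\ \tfrac12\big(\lambda_n(A)-\lambda_1(A)\big)\Big\},\qquad R=\max_i\sum_{j\ne i}\|A_{ij}\|. \tag{2.2}$$
Thus $\omega$ may be a bound on the block Gerschgorin radius $R$ or on $\|A\|$.

Let $V_j$ be the set of groups within distance $\ell$ of $\{1,\dots,j\}$ in $G$. A method has *lookahead $\ell$* if block row $j$ of $E$ depends on $A$ only through its main diagonal and its principal submatrix on $V_j$. For a block tridiagonal matrix, $V_j=\{1,\dots,\min(j+\ell,N)\}$. On tridiagonal matrices, SE90 and SE99 without pivoting have lookahead 1. Our algorithms will not need the distant diagonal entries.

Let $\gamma$ and $\xi$ be the largest magnitudes of the diagonal and off-diagonal entries of $A$. The *a priori* bound on $\|E\|$ is $O(n^2(\gamma+\xi))$ for the method of Gill, Murray and Wright [7], and $O(n(\gamma+\xi))$ for SE90 and SE99. Fang and O'Leary [6] survey these methods and give further variants. Cheng and Higham [3] obtain a bound involving $\lambda$, but their method needs pivoting, and the bound contains the condition number of a triangular factor.

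The closest earlier method is that of Nash [10] for the tridiagonal matrices of the Lanczos process. On breakdown it revises the previous pivot as well as the current one. Ansari-Önnestam, Forsgren and Gill [1] recently extended this scheme. Their bound is $\gamma+2\xi$ plus the largest target value for a pivot.

A bound proportional to $\lambda$, up to a tolerance, can be had by giving up the single pass. One may restart the whole factorization with increasing multiples of the identity [11, Algorithm 3.3]. One may also first estimate $\lambda_1(A)$ by the Lanczos method with a random start [8], which reads all of $A$ at each iteration.

Our main analytical tool is not new. Lemma 5.1 is a matrix form of the IMS localization formula from the theory of Schrödinger operators [4]. Discrete versions appear in [9], and related cutoffs give the Gerschgorin-type spectral inclusions of [2]. The covering in Section 7 is similar in spirit to the interval decompositions of Damanik and Remling [5]. To our knowledge, the algorithm and the trade-off between lookahead and $\|E\|$ are new.

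## 3 Motivating Example for Revising Earlier Pivots

Consider the tridiagonal matrix of order $n\ge3$,
$$A=\begin{bmatrix}1&-2&&&\\-2&5&-2&&\\&\ddots&\ddots&\ddots&\\&&-2&5&-2\\&&&-2&3\end{bmatrix}. \tag{3.1}$$
Its unmodified pivots are $1,\dots,1,-1$. Without pivoting, SE99 takes $n-2$ ordinary steps and then enters its second phase. The remaining $2\times2$ matrix has smallest eigenvalue $2-\sqrt5$, so $\|E\|>0.236$.

A much smaller change is enough if it is made earlier. Interior pivots obey $p\mapsto5-4/p$, and this map multiplies $y=(p-1)/(4-p)$ by 4. The last pivot is positive if the one before it has $y>1/8$. Adding $t\in(0,3)$ to pivot $k$ makes $y>t/3$ there, so $t=6\cdot4^{k-1-n}$ suffices for any $k<n$. The choice $k=1$ shows that $\lambda<6\cdot4^{-n}$. For $n=20$, SE99 without pivoting therefore has $\|E\|/\lambda>4\times10^{10}$.

This suggests backing up some number $r$ of steps after a breakdown. In (3.1), each additional step divides the required change by 4. In general the gain is only quadratic in $r$, but we shall see that it is available for every matrix.

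## 4 The Complete Factorization Algorithm

The algorithm keeps a guess $s$ for $\lambda$. On breakdown, it raises the shift to $s+h$ on all groups not yet factored and on their neighbors out to a distance $r$. The radius $r$ is chosen so that the margin $h$ compensates for the groups left unchanged.

**Algorithm 4.1 – Modified Cholesky Factorization with Rollback**

Given $A$, $G$, $\omega$, and parameters $\tau>0$, $0\le\varepsilon\le1$, $0<\sigma\le\tau$, find $LL^T=A+E$.

```
δ_i := 0 for all i;   s := σ;   j := 1
While j ≤ N do
    attempt step j
    if S_j is positive definite then
        j := j + 1
    else (*breakdown*)
        h := τ + εs
        r := least positive integer with c_r ≤ h
        Z := groups within distance r of {j, ..., N}
        s := s + h
        δ_i := s for all i in Z
        j := min Z   (*rows of L from here on are recomputed*)
```

Three features should be noted.

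1. No eigenvalue is computed. The breakdowns themselves show when the guess is too small.
2. The shifts never decrease, and always $\delta_i\le s$. A step that has succeeded will therefore succeed whenever it is repeated.
3. For a block tridiagonal matrix, $Z=\{i:i\ge j-r\}$, so a breakdown repeats at most $r$ successful steps. When $\varepsilon>0$, the radii shrink geometrically down to 1. The common shift of the unread blocks is stored as one number.

## 5 Upper Bound on $\|E\|$

We first split $A$ into two overlapping parts at a cost of $c_r$. Let $U$ be a nonempty set of groups and $r$ a positive integer. Let $d_i$ be the distance from group $i$ to $U$, and define
$$m_i=\min\{d_i,r\},\qquad\theta_i=\frac{\pi m_i}{2r},\qquad\Phi=\mathrm{diag}(\sin\theta_i\,I),\qquad\Psi=\mathrm{diag}(\cos\theta_i\,I). \tag{5.1}$$
Then $\Phi^2+\Psi^2=I$, the matrix $\Phi$ vanishes on $U$, and $\Psi$ vanishes where $d_i\ge r$. Let $Z=\{i:d_i\le r\}$. Let $Y$ be $Z$ with those groups of $U$ removed that have no neighbor outside $U$. For a set $X$ of groups, $P_X$ denotes the coordinate projection onto $X$.

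**Lemma 5.1** *With this notation, $A\succeq\Phi A\Phi+\Psi A\Psi-c_rP_Y$.*

**Proof.** Block $(i,j)$ of $A-\Phi A\Phi-\Psi A\Psi$ is $(1-\cos(\theta_i-\theta_j))A_{ij}$. Adjacent groups have $|m_i-m_j|\le1$. Hence
$$A-\Phi A\Phi-\Psi A\Psi=\Big(1-\cos\frac{\pi}{2r}\Big)B,$$
where $B$ retains the blocks of $A$ with $m_i\ne m_j$ and is zero elsewhere. If $i$ and $j$ are adjacent and $m_i\ne m_j$, then both lie in $Y$. So $B=P_YBP_Y$, and it remains to show that $\|B\|\le\omega$.

Writing $x_i$ for the blocks of a vector $x$,
$$|x^TBx|\le\sum_{i\ne j}\|A_{ij}\|\,\|x_i\|\,\|x_j\|\le R\|x\|^2 .$$
Also, with $J=\mathrm{diag}((-1)^{m_i}I)$ and $a=(\lambda_1(A)+\lambda_n(A))/2$,
$$B=\tfrac12\big[(A-aI)-J(A-aI)J\big],$$
so $\|B\|\le(\lambda_n(A)-\lambda_1(A))/2$. The result follows from (2.2). □

The next lemma is the key to the algorithm. It says that a correct guess prevents every later breakdown, whatever the unread part of $A$ contains and however nearly singular the factored part is.

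**Lemma 5.2** *Suppose that Algorithm 4.1 meets a breakdown when its guess satisfies $s>\lambda$. Then this breakdown is the last.*

**Proof.** Let the breakdown occur at step $j$, and let $D$ and $D'$ be the diagonal modifications before and after it is handled. Apply (5.1) with $U=\{j,\dots,N\}$ and the radius $r$ chosen by the algorithm. We claim that
$$D'\succeq\Phi D\Phi+s\Psi^2+hP_Z. \tag{5.2}$$
Outside $Z$ we have $\Phi=I$, $\Psi=0$ and $D'=D$, so equality holds. On $Z$ we have $D'=(s+h)I$ and $D\preceq sI$, which proves (5.2).

Since $h\ge c_r$ and $Y\subseteq Z$, adding (5.2) to Lemma 5.1 gives
$$A+D'\succeq\Phi(A+D)\Phi+\Psi(A+sI)\Psi. \tag{5.3}$$
Steps $1,\dots,j-1$ succeeded, so $A+D$ is positive definite on the groups outside $U$. Every vector $\Phi x$ is supported on those groups. The matrix $A+sI$ is positive definite because $s>\lambda$. Finally, $\Phi x$ and $\Psi x$ cannot both vanish unless $x=0$. Thus $A+D'$ is positive definite, and no further step can break down. □

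**Theorem 5.3** *Let $A$ be symmetric with any sparsity pattern, and let $\omega$ satisfy (2.2). Algorithm 4.1 terminates with $LL^T=A+E$ positive definite and $E$ nonnegative and diagonal. If $A$ is positive definite, then $E=0$. In all cases
$$\|E\|\le(1+\varepsilon)^2\lambda+(2+\varepsilon)\tau, \tag{5.4}$$
and if $\lambda<\sigma$ then $\|E\|\le(1+\varepsilon)\sigma+\tau$. The number $K$ of breakdowns satisfies
$$K\le2+\frac{\log(1+\varepsilon\lambda/\tau)}{\log(1+\varepsilon)}\quad\text{if }\varepsilon>0,\qquad K\le2+\frac\lambda\tau\quad\text{if }\varepsilon=0. \tag{5.5}$$*

**Proof.** A positive definite matrix causes no breakdown. Otherwise, let $s_k$ be the guess when the $k$th breakdown occurs, so that
$$s_1=\sigma,\qquad s_{k+1}=(1+\varepsilon)s_k+\tau.$$
These numbers are unbounded, so $K$ is finite by Lemma 5.2, and $\|E\|=s_{K+1}$.

If $K=1$, then $\|E\|=(1+\varepsilon)\sigma+\tau\le(2+\varepsilon)\tau$. By Lemma 5.2, this is the case whenever $\lambda<\sigma$.

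If $K\ge2$, breakdown $K-1$ was not the last, so $s_{K-1}\le\lambda$. Two applications of the recurrence give (5.4). The recurrence also gives $s_{K-1}\ge\tau((1+\varepsilon)^{K-2}-1)/\varepsilon$ for $\varepsilon>0$, and $s_{K-1}\ge(K-2)\tau$ for $\varepsilon=0$. These inequalities imply (5.5). □

**Corollary 5.4** *Fix a sparsity pattern, an elimination order, an integer $\ell\ge1$, and $0<\sigma\le c_\ell$. There is a method with lookahead $\ell$ that produces a diagonal $E$ with $A+E$ positive definite, has $E=0$ when $A$ is positive definite, and satisfies
$$\|E\|\le\lambda+2c_\ell\le\lambda+\frac{\pi^2\omega}{4\ell^2}. \tag{5.6}$$
If $\lambda<\sigma$, it satisfies $\|E\|\le c_\ell+\sigma$.*

**Proof.** The sets $V_j$ are nested, so the groups can be listed in an auxiliary order in which every $V_j$ is an initial segment. Run Algorithm 4.1 in that order with $\varepsilon=0$ and $\tau=c_\ell$. Every radius then equals $\ell$, and the bounds follow from Theorem 5.3.

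Until all steps in $V_j$ have succeeded, the run depends only on the principal submatrix on $V_j$. At any later breakdown, the unfactored groups lie outside $V_j$. Their distance from group $j$ exceeds $\ell$, so $\delta_j$ does not change again. □

Since $E$ is diagonal, factoring $A+E$ in the prescribed order creates no additional fill. For block tridiagonal matrices the auxiliary order is the prescribed one, and the cost is easily bounded.

**Theorem 5.5** *Let $A$ be block tridiagonal with blocks of order at most $w$, and let $0<\varepsilon\le1$. Algorithm 4.1 has lookahead $\ell=\lceil\pi\sqrt{\omega/(8\tau)}\,\rceil$. It can read each block of $A$ once and write each final block of $L$ once, using $O(\ell w^2)$ working storage. Besides the $N$ steps of an ordinary factorization, it attempts at most
$$\frac4\varepsilon\sqrt{\frac\omega\tau}+2K \tag{5.7}$$
steps, each costing $O(w^3)$ operations, where $K$ satisfies (5.5).*

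**Proof.** The margins satisfy $h_1\ge\tau$ and $h_{k+1}=(1+\varepsilon)h_k$. By (1.1), the radii satisfy
$$r_k\le\Big\lceil\pi\sqrt{\omega/(8\tau)}\,(1+\varepsilon)^{-(k-1)/2}\Big\rceil\le\ell .$$
After step $j+\ell$ has succeeded, all breakdowns occur at later steps, so $\delta_j$ and block row $j$ of $L$ are final. Step $i$ needs only block row $i$ of $A$ and $L_{i-1,i-1}$. It therefore suffices to keep the latest $\ell+2$ block rows.

Breakdown $k$ accounts for one failed step and at most $r_k$ repeated ones. Since $1/(1-(1+\varepsilon)^{-1/2})\le(2+\sqrt2)/\varepsilon$ and $\pi(2+\sqrt2)/\sqrt8<4$, the sum of the numbers $r_k+1$ is at most (5.7). □

The third goal is met by a shift. Apply Algorithm 4.1 to $A-\tau I$, for which the same $\omega$ is valid, and factor $A+E$ alongside it, $\ell$ steps behind. Then $E=0$ whenever $\lambda_1(A)>\tau$, and
$$\lambda_1(A+E)>\tau,\qquad\|E\|\le(1+\varepsilon)^2(\lambda+\tau)+(2+\varepsilon)\tau. \tag{5.8}$$
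The condition number of $A+E$ is thus at most $(\|A\|+\|E\|)/\tau$. This costs $N$ more steps but no second pass.

Advance knowledge of $\omega$ can also be avoided in the block tridiagonal case. At a breakdown in step $j$, the matrix $B$ of Lemma 5.1 contains only blocks that have already been read. One may fix $r=\ell$ and take $h=\max\{\tau,c_\ell\}$, with $c_\ell$ computed from $2\max_{i<j}\|A_{i+1,i}\|$. The same proof gives $\|E\|\le\lambda+2\max\{\tau,c_\ell\}$, where now $\omega=2\max_i\|A_{i+1,i}\|$.

## 6 Lower Bound on $\|E\|$

In this section a method may return any symmetric $E$ with $A+E\succeq0$, and may use unlimited computation. We construct two matrices that agree within its view. One is safely positive definite, so the first pivot cannot be changed. The other is barely indefinite, but is expensive to repair once that pivot has been accepted.

**Theorem 6.1** *Let $\ell\ge1$, $n\ge\ell+2$, $0<\kappa<1$, and $0<\eta\le\kappa^3c_{\ell+1/2}/55$. Consider a method with lookahead $\ell$ for tridiagonal matrices of order $n$ with $R\le\omega$, and suppose that it returns $E=0$ whenever $\lambda_1(A)\ge\eta$. Then there is such a matrix $A$ with
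$$0<\lambda(A)\le\frac{11\eta}{\kappa^2}\qquad\text{and}\qquad\|E\|\ge(1-\kappa)\,c_{\ell+1/2}. \tag{6.1}$$*

**Proof.** Scale so that $\omega=2$, and put
$$\mu=c_{\ell+1/2}=2-2\cos\frac{\pi}{2\ell+1}\le1 .$$
It suffices to take $n=\ell+2$, since decoupled diagonal entries equal to 1 can be appended.

Let $H$ be the matrix of order $\ell+1$ with $x^THx=\sum_{i=1}^{\ell}(x_i-x_{i+1})^2$. Deleting its last row and column leaves a matrix with the positive eigenvector $\cos((i-\frac12)\pi/(2\ell+1))$, $1\le i\le\ell$. The corresponding eigenvalue is $\mu$, and it is the smallest. By this fact, symmetry, and the Cauchy–Schwarz inequality,
$$x^THx\ge\mu\|x\|^2\ \text{ if }x_1=0\text{ or }x_{\ell+1}=0,\qquad x^THx\ge x_1^2/\ell\ \text{ if }x_{\ell+1}=0. \tag{6.2}$$
Define
$$T=H-(1-\kappa)\mu I,\qquad p=\frac5{\kappa\ell},\qquad d=\frac{11\eta}{\kappa^2},\qquad b=\sqrt{pd},$$
$$A=\begin{bmatrix}d&-be_1^T\\-be_1&T+pe_1e_1^T\end{bmatrix}.$$
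The bound on $\eta$ gives $b\le1$, so $A$ is tridiagonal with $R\le2$. Let $A^+$ be $A$ with its last pair of off-diagonal entries set to zero. We write vectors as $(x_0,x)$, and $\mathbf 1$ denotes the vector of ones.

First we show that $A^+\succeq\eta I$. Its last variable is decoupled and has diagonal entry $1-(1-\kappa)\mu\ge\kappa\ge\eta$. So we may assume $x_{\ell+1}=0$. Minimizing the quadratic form of $A^+-\eta I$ over $x_0$ leaves
$$x^TTx-\eta\|x\|^2-\frac{p\eta}{d-\eta}\,x_1^2. \tag{6.3}$$
By (6.2),
$$x^TTx\ge\kappa\,x^THx\ge\frac\kappa2\Big(\mu\|x\|^2+\frac{x_1^2}{\ell}\Big).$$
We have $\eta\le\kappa\mu/2$. Also $d-\eta\ge10\eta/\kappa^2$, so $p\eta/(d-\eta)\le\kappa/(2\ell)$. Hence (6.3) is nonnegative.

Next we show that $\lambda(A)\le d$. Minimizing the quadratic form of $A+dI$ over $x_0$ leaves at least $x^TTx+\frac p2x_1^2$. Write $x=y+x_1\mathbf 1$, so that $y_1=0$ and $x^THx=y^THy$. By convexity,
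$$\|x\|^2\le\frac{\|y\|^2}{1-\kappa}+\frac{(\ell+1)x_1^2}{\kappa}.$$
Moreover $\mu\ell(\ell+1)\le\pi^2\ell(\ell+1)/(2\ell+1)^2<5/2$. With (6.2), this gives
$$(1-\kappa)\mu\|x\|^2\le\mu\|y\|^2+\frac{\mu(\ell+1)}{\kappa}x_1^2\le x^THx+\frac p2x_1^2,$$
and so $A+dI\succeq0$.

Finally, $A$ and $A^+$ have the same diagonal and the same leading principal submatrix of order $\ell+1$. The method returns $E=0$ for $A^+$. Hence the first row and column of the matrix $E$ that it returns for $A$ are zero. For $z=(b/d,\mathbf 1)$,
$$z^TAz=\mathbf 1^TT\mathbf 1=-(1-\kappa)\mu(\ell+1)<0,\qquad z^TEz\le(\ell+1)\|E\|.$$
The first relation shows that $\lambda(A)>0$. Since $A+E\succeq0$, the two together give $\|E\|\ge(1-\kappa)\mu$. □

The two matrices do not depend on the method. If a randomized method leaves $A^+$ unchanged with probability $q$, then (6.1) holds with probability at least $q$. Replacing $A$ by $A\otimes I_w$ gives the same result for every block size.

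**Corollary 6.2** *Consider a method with lookahead $\ell$ for tridiagonal matrices of order $n\ge\ell+2$ with $R\le\omega$.*

*(a) If $E=0$ on positive definite matrices, and always $\|E\|\le\rho\lambda+e$ for some finite $\rho$, then $e\ge c_{\ell+1/2}$.*

*(b) Let $\tau>0$ and $\rho\ge1$. If $E=0$ whenever $\lambda_1(A)\ge\tau$, and always $\|E\|\le\rho(\lambda+\tau)$, then
$$2\ell+1\ge\sqrt{\frac{\omega}{220\,\rho\,\tau}}. \tag{6.4}$$*

**Proof.** For (a), let $\eta\to0$ and then $\kappa\to0$ in Theorem 6.1.

For (b), take $\kappa=1/2$ and $\eta=\tau$. Either $\tau>c_{\ell+1/2}/440$, or the theorem applies and gives $c_{\ell+1/2}/2\le45\rho\tau$. In both cases $c_{\ell+1/2}\le440\rho\tau$. Now use
$$c_{\ell+1/2}=2\omega\sin^2\frac{\pi}{4\ell+2}\ge\frac{2\omega}{(2\ell+1)^2}.\qquad\square$$

The method of Corollary 5.4 satisfies $\|E\|\le(1+c_\ell/\sigma)\lambda+c_\ell+\sigma$ for arbitrarily small $\sigma$. The infimum of the attainable constants $e$ in (a) therefore lies between $c_{\ell+1/2}$ and $c_\ell$, and is asymptotic to $\pi^2\omega/(8\ell^2)$.

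Part (b) shows that the lookahead in Theorem 5.5 has the best possible order. The case $\ell=1$ of Theorem 6.1 shows that, without pivoting, no adjustment of the one-step tests in SE90 or SE99 can remove their difficulty with barely indefinite matrices.

## 7 Upper Bound on the Number of Modified Pivots

Once Algorithm 4.1 has modified one pivot, it modifies all later ones, as SE99 does. For block tridiagonal matrices, lookahead allows the modification to be switched off again, so that $E$ reflects the whole negative spectrum of $A$.

Let $\nu(t)$ be the number of eigenvalues of $A$ less than $-t$. Write $A[a,b]$ for the principal submatrix on blocks $a,\dots,b$. Fix an integer $r\ge1$, and define windows $[a_k,b_k]$, starting from $a_1=1$, as follows.

- Let $b_k$ be the largest $b\le N$ such that either $b\le a_k+2r-1$ or $A[a_k,b]\succeq0$. Put $t_k=\lambda(A[a_k,b_k])$.
- If $b_k=N$, stop. Otherwise put $Y_k=[b_k+1-r,\ b_k+1]$ and $a_{k+1}=b_k+2-r$.

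Then set
$$\delta_j=\max\{t_k:a_k\le j\le b_k\}+\begin{cases}c_r&\text{if $j$ lies in some }Y_k,\\0&\text{otherwise.}\end{cases} \tag{7.1}$$

**Theorem 7.1** *For block tridiagonal $A$, rule (7.1) has lookahead $2r-1$ and gives $A+E\succeq0$. Moreover,
$$\#\{j:\delta_j>0\}\le(4r+2)\,\nu(0),\qquad\#\{j:\delta_j>t+c_r\}\le4r\,\nu(t)\quad\text{for all }t\ge0. \tag{7.2}$$
In particular, $\|E\|\le\lambda+c_r$, and $E=0$ if $A\succeq0$.*

**Proof.** A window with $t_k>0$ has at most $2r$ blocks, and $t_k$ is always determined by the first $2r$ blocks of its window. Which windows and which sets $Y_k$ contain $j$ is determined by the blocks up to $j+r$. This proves the claim about lookahead.

Let there be $q$ windows. For $k<q$, window $k$ has at least $2r$ blocks. Thus $Y_k$ begins at or after block $a_k+r$, whereas $Y_{k-1}$ ends at block $a_k+r-1$. So the sets $Y_k$ are disjoint.

For $k<q$, let $\Phi_k,\Psi_k$ be given by (5.1) with $U=[b_k+1,N]$. The set $Y$ of Lemma 5.1 is then $Y_k$. Put $\Psi_0=\Phi_q=I$, $\Psi_q=0$, and $X_k=\Psi_{k-1}\Phi_k$. The matrix $X_k$ is supported on window $k$. Since $\Psi_{k-1}=I$ on the support of $\Psi_k$, we have $\Psi_{k-1}\Psi_k=\Psi_k$. Hence $\Psi_{k-1}^2=X_k^2+\Psi_k^2$, and $\sum_kX_k^2=I$.

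Multiplying Lemma 5.1 on both sides by $\Psi_{k-1}$ gives
$$\Psi_{k-1}A\Psi_{k-1}\succeq X_kAX_k+\Psi_kA\Psi_k-c_rP_{Y_k},\qquad k<q.$$
Summing these inequalities and using $X_kAX_k\succeq-t_kX_k^2$, we obtain
$$A\succeq-\sum_{k\le q}t_kX_k^2-c_r\sum_{k<q}P_{Y_k}\succeq-E.$$

To prove (7.2), call window $k$ *active* if $k<q$ or $t_k>0$. For an active window, the matrix $M_k=A[a_k,\min(b_k+1,N)]$ has a negative eigenvalue, and $\lambda(M_k)\ge t_k$. Since $a_{k+2}\ge b_k+3$, the matrices $M_k$ with $k$ of one parity are neither overlapping nor coupled. Their direct sum is a principal submatrix of $A$.

By interlacing, there are at most $2\nu(0)$ active windows, and at most $2\nu(t)$ windows with $t_k>t$. An active window accounts for at most $2r+1$ modified blocks. A block with $\delta_j>t+c_r$ lies in a window with $t_k>t$, and such a window has at most $2r$ blocks. □

Applying the rule to $A-\tau I$ gives $A+E\succeq\tau I$. The rule needs the smallest eigenvalue of each short indefinite window, so it is more expensive than Algorithm 4.1.

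The factor $r$ in (7.2) is necessary even with unlimited lookahead. Let $H_r$ be the matrix of order $r$ with $x^TH_rx=\sum_{i<r}(x_i-x_{i+1})^2$, and let $A=\frac\omega2(H_r-4r^{-2}I)$. The nonzero eigenvalues of $H_r$ are at least $4\sin^2(\pi/(2r))\ge4/r^2$. So $A$ has exactly one negative eigenvalue, and $\lambda=2\omega/r^2\ge c_r$.

If $E$ is diagonal and $A+E\succeq0$, the vector of ones shows that the trace of $E$ is at least $r\lambda$. If also $\|E\|\le\lambda+c_r\le2\lambda$, then $E$ has at least $r/2$ positive entries. Direct sums give the same count per eigenvalue for any number of negative eigenvalues.

## 8 Discussion

Two consequences concern the applications behind earlier work. The difficult matrices in [13] are sums of a large positive semidefinite matrix and a small indefinite matrix $C$. If the large part is block diagonal with respect to the groups, as barrier terms for bounds or stagewise inequalities are, it does not contribute to $R$. Then (5.6) bounds $\|E\|$ in terms of $C$ alone.

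Second, the tridiagonal matrix that the Lanczos process generates from a Hessian $Q$ has its eigenvalues between $\lambda_1(Q)$ and $\lambda_n(Q)$. Given $\omega\ge\|Q\|$, the bounds of [1, 10] can therefore be replaced by $\lambda(Q)+\pi^2\omega/(4\ell^2)$, at the price of delaying the factorization by $\ell$ Lanczos steps.

The results have several limitations. The cost bound of Theorem 5.5 is for block tridiagonal matrices. For orderings such as nested dissection, the bounds on $\|E\|$ hold, but we do not claim a small overhead. Small tolerances require long lookahead: Theorem 5.5 gives $\ell=112$ for $\tau=10^{-4}\omega$ and $\ell=1111$ for $\tau=10^{-6}\omega$, and Corollary 6.2 shows that this rate of growth cannot be avoided. When the coefficient of $\lambda$ must be exactly 1, a factor $2+o(1)$ remains between our upper and lower bounds. Finally, we have neither analyzed rounding errors nor carried out computational tests.
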